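# Distance from Uncontrollability Determines How Hard Linear Systems are to Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case number of samples needed to identify an $n$-dimensional linear system that is at distance at least $\mu$ from uncontrollability and whose matrices have norm at most $M$. Up to a fixed power of $n$ and logarithmic factors, the minimax sample complexity at accuracy $\epsilon$ is
$$\frac{M^2}{\epsilon^2}\,\max_{0\le k\le n-1}\frac{\mu^{-2k}}{k!}.$$
The lower bound applies to every algorithm, and least squares attains the upper bound. For the class on which Tsiamis and Pappas proved a lower bound of order $4^n$, the true complexity is $(64en)^n$ up to polynomial factors. For polynomially bounded $M$, the class is polynomially learnable exactly when $\mu^{-2}=O(\log n)$. The lower bound persists when the controllability index is one, so the previously stated upper bound in terms of this index needs an additional hypothesis. Our main tool is a bound on the least singular value of the controllability Gramian that is sharp up to a polynomial in $n$. We derive it from potential theory in the complex plane.

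## 1 Introduction

We consider the problem of estimating the matrix $A$ from one trajectory of the system
$$x_{t+1}=Ax_t+Bu_t+Hw_t, \tag{1}$$
with state $x_t$, control input $u_t$ and process noise $w_t$. For a fixed system, the finite sample theory is well developed. Upper bounds for least squares [1, 2] and lower bounds for arbitrary algorithms [3, 4] both express the difficulty through the excitation of the state, which is measured by a controllability Gramian. A survey is given in [5].

These results do not say how small the Gramian can be over a class of systems. Tsiamis and Pappas [6] studied this question for *robustly controllable* systems, whose distance from uncontrollability is at least $\mu$. For $\mu$ of order $1/n$, they showed that every algorithm needs on the order of $4^n$ samples. They also stated an upper bound of the form $\mathrm{poly}(n,M)^{\kappa}$, where $\kappa$ is the controllability index. Later work established exponential hardness for stabilization and regulation [7, 8]. The upper bounds in [7] assume *robust coupling*, a condition on the staircase form, and their exponent does not match that of the lower bounds. Relations of the distance from uncontrollability to the Gramian and to the staircase form go back to [9, 10]. Conditions that force the Gramian to be nearly singular appear in [11, 12].

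To our knowledge, the sample complexity of the robustly controllable class has remained unknown, even up to a constant in the exponent. We find it up to polynomial factors. Our contributions are as follows.

**–Minimax sample complexity.** We prove lower and upper bounds that agree up to a fixed power of $n$ and logarithms. For the class considered in [6], they replace $4^n$ by $(64en)^n$. The norm bound $M$ contributes a factor $M^2$ and does not affect the exponential rate.

**–Thresholds for learnability.** The class is poly-learnable if and only if $\mu^{-2}=O(\log n)$, and exp-hard if and only if $\mu^{-2}=\Omega(n)$. In between, the complexity is $e^{1/\mu^2}$ up to polynomial factors.

**–Role of the controllability index.** The worst case is already reached at index $\kappa=1$. Superexponential complexity also occurs at $\kappa=2$ with a perfectly conditioned noise matrix. Hence Theorems 4 and 5 of [6] do not hold as stated.

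**–A sharp Gramian bound.** We bound the least singular value of the Gramian from below in terms of $n$ and $\mu$ alone. The bound is attained, up to a polynomial in $n$, by a chain whose $j$-th coupling is proportional to $\sqrt{j}$.

***Notation:*** We write $X'$ for the transpose, $X^*$ for the conjugate transpose, $\|X\|$ for the spectral norm and $\rho(X)$ for the spectral radius. The $m$-th largest singular value is $\sigma_m(X)$, with $\sigma_0(X)=\infty$. Coordinates of $\mathbb R^n$ are numbered $0,\dots,n-1$, with canonical vectors $e_0,\dots,e_{n-1}$. The letter $C$ denotes a universal constant that may change between occurrences. Appendix A collects standard definitions and the results that we quote.

## 2 Learnability of robustly controllable classes

In (1), let $x_t\in\mathbb R^n$, $x_0=0$ and $u_t\in\mathbb R^p$, and let $w_t\sim\mathcal N(0,I_r)$ be independent. The number of inputs $p\in\{0,\dots,n\}$ is arbitrary and fixed. We adopt the two assumptions of [6].

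**Assumption 1.** The parameters $A,B,H,r$ are unknown. They satisfy $\|A\|,\|B\|,\|H\|\le M$ for some $M\ge1$, and $\rho(A)\le1$. The matrices $B$ and $H$ have full column rank.

The *distance from uncontrollability* $d(A,G)$ is the infimum of $\|[\Delta A\ \ \Delta G]\|$ over complex perturbations for which $(A+\Delta A,G+\Delta G)$ is uncontrollable.

**Assumption 2** (Robust controllability). We have $d(A,[H\ \ B])\ge\mu$.

Let $\mathscr C_n(\mu,M)$ be the class of systems $S=(A,B,H)$ that satisfy both assumptions. A policy chooses $u_t$ as a possibly randomized function of $x_0,u_0,\dots,x_t$. It is *admissible* for a class if $\mathbb E_S\|u_t\|^2\le M$ for all $t$ and all $S$ in the class.

**Definition 1** (Sample complexity). The sample complexity $N^\star(\mathscr C;\epsilon,\delta)$ of a class $\mathscr C$ is the smallest $N$ for which some admissible policy and some estimator $\hat A_N$, based on the data up to time $N$, achieve
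$$\sup_{S\in\mathscr C}\mathbb P_S\big(\|A-\hat A_N\|\ge\epsilon\big)\le\delta. \tag{2}$$

Following [6], a sequence of classes is *poly-learnable* if $N^\star\le\mathrm{poly}(n,M,1/\epsilon,\log 1/\delta)$. It is *exp-hard* if $N^\star\ge e^{cn}$ for some $c,\epsilon,\delta>0$ and all large $n$. We address two questions.

**Question 1.** How does the sample complexity of $\mathscr C_n(\mu,M)$ depend on $n$, $\mu$ and $M$?

**Question 2.** Does a bound on the controllability index make this class easier to learn?

The answers involve one function. For an integer $\ell\ge1$, define
$$\Psi_\ell(\xi)=\begin{cases}e^{\xi},&0\le\xi\le\ell,\\ (e\xi/\ell)^{\ell},&\xi\ge\ell.\end{cases} \tag{3}$$
By Stirling's formula, $\Psi_\ell(\xi)$ is within a factor $C\sqrt\ell$ of $\max_{0\le k\le\ell}\xi^k/k!$. We also set
$$\Lambda=\log(2nM/\mu).$$

## 3 Graded chains are hard to learn

We begin with the lower bound.

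**Theorem 1** (Minimax lower bound). *Let $n\ge2$, $0<\mu\le1/2$, $0<\epsilon\le1/4$ and $0<\delta<1/4$. For any admissible policy and any estimator, (2) holds on $\mathscr C_n(\mu,M)$ only if*
$$N\ \ge\ \frac{1}{300\,n^{3/2}}\cdot\frac{M^2\,\Psi_{n-1}(\mu^{-2})}{\epsilon^2}\,\log\frac1{4\delta}. \tag{4}$$

As in [3, 6], the proof compares two systems. They differ in one entry of $A$, which multiplies a poorly excited state.

**Lemma 1** (Two-point bound). *Suppose that $\mathscr C$ contains $S=(A,B,H)$ and $\tilde S=(A+2\epsilon e_0e_1',B,H)$, where $H$ has full column rank and one of its columns is $he_0$. Then (2) implies*
$$\sum_{t=0}^{N-1}\mathbb E_S\,x_{t,1}^2\ \ge\ \frac{h^2}{2\epsilon^2}\log\frac1{4\delta}.$$

*Proof.* Given the past and $u_t$, the state $x_{t+1}$ is Gaussian with covariance $HH'$ under both systems. Passing from $S$ to $\tilde S$ amounts to shifting one coordinate of $w_t$ by $2\epsilon x_{t,1}/h$. The policy is the same under both systems, so the chain rule gives
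$$\mathrm{KL}(\mathbb P_S,\mathbb P_{\tilde S})=\frac{2\epsilon^2}{h^2}\sum_{t<N}\mathbb E_Sx_{t,1}^2.$$
Let $\mathcal E=\{\|A-\hat A_N\|\ge\epsilon\}$. By (2), both $\mathbb P_S(\mathcal E)$ and $\mathbb P_{\tilde S}(\mathcal E^c)$ are at most $\delta$. By the Bretagnolle–Huber inequality [13], their sum is at least $\frac12e^{-\mathrm{KL}}$. ∎

The new element is the choice of system. A chain of $k$ states with equal couplings $a$, as used in [6], has distance from uncontrollability of order $a/k$. Its couplings must therefore be of order $\mu k$. Much weaker couplings suffice if they are graded. For $\nu>0$ and $1\le k\le n-1$, define
$$A_\theta=\theta\,e_0e_1'+\sum_{j=1}^{k-1}a_j\,e_je_{j+1}',\qquad a_1=\nu,\qquad a_j=\nu\sqrt{j+1}\quad(j\ge2). \tag{5}$$
A signal that enters state $k$ with gain $a_k$ reaches state $1$ with squared gain
$$g_k(\nu)=a_1^2\cdots a_k^2=\tfrac12\,\nu^{2k}(k+1)!. \tag{6}$$

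**Lemma 2** (Graded chains are robustly controllable). *If*
$$GG'\succeq(\nu^2+\theta^2)e_0e_0'+a_k^2e_ke_k'+\nu^2\sum_{j>k}e_je_j',$$
*then $d(A_\theta,G)\ge\nu$.*

The bound in Lemma 2 does not deteriorate with the length of the chain. Apart from $a_1$, the weights are those of the creation operator of the harmonic oscillator [14], and the proof is a finite version of its commutation relation. Lengthening the chain reduces (6) until the couplings reach one, which happens at $k\approx\nu^{-2}$. The hardest length is therefore about $\min\{n-1,\mu^{-2}\}$. This explains the two cases in (3).

**Remark 1** (Comparison with the exponential bound). Theorem 3 of [6] is proved for $\mu=1/(8(n+1))$ and $\epsilon\le1/(16(n+1))$, and gives a lower bound of order $4^n/\epsilon^2$. For this $\mu$, the quantity $\Psi_{n-1}(\mu^{-2})$ is of order $(64en)^{n-1}$. Moreover, (4) holds at constant accuracy.

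## 4 Least squares attains the minimax rate

No system in the class is much harder than the graded chain. Consider the estimator
$$[\hat A_N\ \ \hat B_N]\in\arg\min_{F_1,F_2}\sum_{t=0}^{N-1}\|x_{t+1}-F_1x_t-F_2u_t\|^2. \tag{7}$$
When $p\ge1$, we use independent inputs $u_t\sim\mathcal N(0,I_p/p)$. This policy is admissible. Neither the policy nor the estimator requires knowledge of $\mu$ or $M$.

**Theorem 2** (Minimax upper bound). *Let $n\ge3$ and $\mu,\epsilon,\delta\in(0,1)$. The estimator (7) satisfies (2) on $\mathscr C_n(\mu,M)$ whenever*
$$N\ \ge\ C\,n^9\Lambda\cdot\frac{M^2\,\Psi_{n-1}(\mu^{-2})}{\epsilon^2}\Big(\Lambda+\log\frac1{\epsilon\delta}\Big). \tag{8}$$

Theorems 1 and 2 answer Question 1. The ratio of (8) to (4) contains no power of $M$, $1/\mu$ or $1/\epsilon$. We have not optimized the power of $n$.

**Corollary 1** (Learnability thresholds). *Let $\mu=\mu_n\le1/2$ and $M=M_n$, with $\mu^{-1}$ and $M$ bounded by polynomials in $n$.*

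1. *The classes $\mathscr C_n(\mu,M)$ are poly-learnable if and only if $\mu^{-2}=O(\log n)$.*
2. *They are exp-hard if and only if $\mu^{-2}=\Omega(n)$.*
3. *For $\mu=n^{-\alpha}$ and fixed $\epsilon,\delta\in(0,1/4)$,*
$$\log N^\star=\begin{cases}n^{2\alpha}+O(\log n),&0<\alpha\le1/2,\\ (2\alpha-1)\,n\log n+n+O(\log n),&\alpha\ge1/2.\end{cases}$$

*Proof.* For fixed $\epsilon,\delta\in(0,1/4)$, the two theorems give $\log N^\star=\log\Psi_{n-1}(\mu^{-2})+O(\log n)$. The bound (8) is polynomial in $1/\epsilon$ and $\log1/\delta$. Parts 1 and 2 follow from $\min\{\xi,\ell\}\le\log\Psi_\ell(\xi)\le\xi$. Part 3 follows from (3). ∎

The statistical part of Theorem 2 follows the established analysis of least squares [1, 2]. The rate comes from the next result, which is our main technical contribution.

**Theorem 3** (Sharp Gramian bound). *Let $n\ge2$, $M\ge1$ and $0<\mu\le1$. Suppose that $\|A\|\le M$, $\rho(A)\le1$ and $d(A,G)\ge\mu$. There is a universal constant $C_0$ such that, for all $K\ge C_0n^2\Lambda$ and all $m\in\{0,\dots,n-2\}$ with $\sigma_m(G)>0$,*
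$$\sigma_{\min}^{-1}\big(\Gamma_K(A,G)\big)\ \le\ 256\,n^2\Big(1+\frac{M}{\sigma_m(G)}\Big)^2\,\Psi_{n-m}(\mu^{-2}). \tag{9}$$

For $m=0$ the right side is $256n^2\Psi_n(\mu^{-2})$, so $M$ affects only the horizon. For $\mu\le1/2$ this is sharp up to a factor $Cn^{7/2}$. To see this, take the chain (5) in dimension $n+1$ with $\theta=0$ and $\nu=\mu$, delete the decoupled state $0$, and apply (C.1) with $\ell=n$.

The proof works with the Hautus matrix $[A-sI\ \ G]$ as a function of $s\in\mathbb C$. Its row space turns as $s$ moves, and we regard the squared speed of turning as a density on the plane. This density is at most $\mu^{-2}$ at each point, and its total mass is at most $\pi n$. We bound the inverse Gramian through the exponential of the potential of this density. Under the two constraints, the potential is largest when the mass fills a disc of radius $\mu\sqrt n$. That configuration produces the function $\Psi_n$.

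The density is a curvature in the sense of Cowen and Douglas [15]. Differentiating the orthogonal projection, and controlling its derivative by the Laplacian of a log-determinant, are techniques from the matrix corona problem; see Treil and Wick [16, 17]. We combine them with the mass constraint and Talenti's comparison theorem [18].

## 5 A small controllability index does not ensure learnability

We now answer Question 2 in the negative. When the noise matrix is well conditioned, the relevant structural quantity is the number of directions that are not directly excited.

**Theorem 4** (Index and number of noise channels). *Let $\mu,\epsilon,\delta$ be as in Theorem 1.*

*(a) The lower bound (4) holds on the subclass of $\mathscr C_n(\mu,M)$ in which $(A,H)$ has controllability index one.*

*(b) Let $p=0$ and $2\le m\le n-2$. Consider the subclass in which $H'H=I_r$ and $r\ge m$. On this subclass, Theorem 2 holds with $\Psi_{n-m}$ in place of $\Psi_{n-1}$. Conversely, (2) requires*
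$$N\ \ge\ \frac{\Psi_{n-m}(\mu^{-2})}{300\,n^{3/2}\epsilon^2}\log\frac1{4\delta},$$
*even if the controllability index is also restricted to be at most $\lceil n/m\rceil$.*

For example, take $M=1$, $\mu=1/n$ and $m=\lceil n/2\rceil$. The index is at most two and $H$ has orthonormal columns. Yet the sample complexity is at least $(2en)^{\lfloor n/2\rfloor}/\mathrm{poly}(n)$.

**Remark 2** (The index-dependent upper bound). Theorem 4 contradicts the bound $\mathrm{poly}(n,M)^\kappa$ in [6, Theorem 4]. That bound rests on [6, Theorem 5], whose proof asserts that robust controllability keeps $H$ and the subdiagonal staircase blocks away from rank deficiency. With several channels, however, one of these blocks can lose rank while the system remains controllable. Consider
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad H=\begin{bmatrix}\eta&0\\0&1\end{bmatrix},\qquad 0<\eta<1.$$
Here $\|(A'-sI)v\|^2+\|H'v\|^2\ge(1-|s|+|s|^2)\|v\|^2$, so $d(A,H)\ge\sqrt3/2$ by (A.1). The index is one, but $\sigma_{\min}(\Gamma_1)=\eta^2$ is arbitrarily small. The assertion is valid for a single channel, and [7] takes it as a hypothesis under the name robust coupling. Our examples do not affect those settings or the lower bounds of [6].

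**Remark 3** (Large index). Poly-learnable classes can contain systems of maximal index. A graded chain on $n$ states with $\nu=1/2$, driven by one noise channel with gain $a_n$, has index $n$. It belongs to $\mathscr C_n(1/2,\sqrt n)$, which is poly-learnable by Corollary 1.

## 6 Conclusion

The minimax sample complexity of identifying robustly controllable systems is $M^2\Psi_{n-1}(\mu^{-2})/\epsilon^2$, up to a fixed power of $n$ and logarithms. Graded chains are essentially the hardest instances, and least squares with white noise inputs is essentially optimal over the class. As $\mu$ decreases, the complexity ceases to be polynomial at $\mu\asymp(\log n)^{-1/2}$ and becomes exponential at $\mu\asymp n^{-1/2}$.

The correct power of $n$ remains open. It would also be interesting to treat explosive and partially observed systems, and to find the corresponding rates for learning to control.

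## Appendix A: Controllability concepts and auxiliary results

The controllability Gramian is $\Gamma_K(A,G)=\sum_{i=0}^{K-1}A^iGG'(A')^i$. The controllability index is the least $K$ for which it is invertible. Eising's formula [19] states that $d(A,G)=\inf_{s\in\mathbb C}\sigma_{\min}([A-sI\ \ G])$. Thus $d(A,G)\ge\mu$ if and only if
$$\|(A'-sI)v\|^2+\|G'v\|^2\ge\mu^2\|v\|^2\qquad\text{for all }s\in\mathbb C,\ v\in\mathbb C^n. \tag{A.1}$$

From (3) we have
$$\log\Psi_\ell(\xi)=\int_0^\xi\min\{1,\ell/t\}\,dt. \tag{A.2}$$
Hence $\Psi_\ell(\xi)$ is nondecreasing in $\ell$ and in $\xi$, and
$$\Psi_\ell(\xi)\ge\Psi_1(\xi)\ge e\xi,\qquad \Psi_\ell(c\xi)\le c^\ell\,\Psi_\ell(\xi)\quad(c\ge1). \tag{A.3}$$
In particular, $\Psi_\ell(\mu^{-2})\le e\mu^{-2\ell}$ for $\mu\le1$. For $\ell\ge2$, direct integration gives
$$\int_0^\infty\frac{dt}{\Psi_\ell(t)}=1+\frac{e^{-\ell}}{\ell-1}\le2. \tag{A.4}$$

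The next lemma is a variant of [6, Lemma 1] and uses the same idea.

**Lemma A.1.** *If $\rho(A)\le1$ and $\|A\|\le M$ with $M\ge1$, then $\|A^k\|\le(3Mk)^n$ for all $k\ge1$.*

*Proof.* Write a Schur form of $A$ as $\Theta+\Xi$, with $\Theta$ diagonal and $\Xi$ strictly upper triangular. Then $\|\Theta\|\le1$ and $\|\Xi\|\le M+1\le2M$. In the expansion of $(\Theta+\Xi)^k$, every product with at least $n$ factors $\Xi$ vanishes. Therefore $\|A^k\|\le\sum_{j<n}\binom kj(2M)^j\le e(2Mk)^{n-1}\le(3Mk)^n$. ∎

We quote two results. For a function $F\ge0$ on a planar domain $\Omega$ of area $|\Omega|$, let $F^\#$ be its decreasing rearrangement on $[0,|\Omega|]$.

**Proposition A.1** (Talenti [18]). *Let $\Omega\subset\mathbb R^2$ be a bounded domain and let $F\ge0$ be bounded. If $-\Delta U=F$ in $\Omega$ with zero boundary values, then*
$$U^\#(a)\le\int_a^{|\Omega|}\frac1{4\pi b}\int_0^bF^\#(c)\,dc\,db,\qquad0<a<|\Omega|.$$

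**Proposition A.2** (Self-normalized bound [20, Theorem 1]). *Let $(\mathcal F_t)$ be a filtration. Let $z_t$ be $\mathcal F_t$-measurable vectors, and let $\omega_t$ be $\mathcal F_{t+1}$-measurable and standard normal given $\mathcal F_t$. Put $V=\sum_{t<N}z_tz_t'$ and fix $\lambda_0>0$. With probability at least $1-\delta$,*
$$\Big\|(V+\lambda_0I)^{-1/2}\sum_{t<N}z_t\omega_t\Big\|^2\le\log\det(I+V/\lambda_0)+2\log(1/\delta).$$

## Appendix B: Proof of Lemma 2

We verify (A.1) with $\nu$ in place of $\mu$. Discarding some nonnegative terms, its left side is at least
$$(\nu^2+\theta^2)|v_0|^2+|\theta v_0-sv_1|^2+\sum_{j=1}^{k-1}|a_jv_j-sv_{j+1}|^2+a_k^2|v_k|^2+\nu^2\sum_{j>k}|v_j|^2.$$
Since $|\theta v_0-sv_1|^2\ge\frac12|sv_1|^2-\theta^2|v_0|^2$, it suffices to prove
$$\tfrac12|sv_1|^2+\sum_{j=1}^{k-1}|a_jv_j-sv_{j+1}|^2+a_k^2|v_k|^2\ \ge\ \nu^2\sum_{j=1}^k|v_j|^2. \tag{B.1}$$

Set $y_1=v_1/\sqrt2$, $y_j=v_j$ for $2\le j\le k$, and $y_{k+1}=0$. Set $b_j=\nu\sqrt{j+1}$ for all $j\ge1$, so that $a_jv_j=b_jy_j$ for $1\le j\le k$. The left side of (B.1) then equals
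$$|sy_1|^2+\sum_{j=1}^k|b_jy_j-sy_{j+1}|^2.$$
Expanding the squares shows that
$$|b_jy_j-sy_{j+1}|^2=|\bar sy_j-b_jy_{j+1}|^2+(b_j^2-|s|^2)\big(|y_j|^2-|y_{j+1}|^2\big).$$
Drop the first term on the right and sum by parts, using $b_j^2-b_{j-1}^2=\nu^2$. The left side of (B.1) is at least
$$|sy_1|^2+(2\nu^2-|s|^2)|y_1|^2+\nu^2\sum_{j=2}^k|y_j|^2=\nu^2\sum_{j=1}^k|v_j|^2.\qquad∎$$

## Appendix C: Proof of Theorem 1

We first evaluate the gain of a chain of nearly optimal length.

**Lemma C.1.** *Let $0<\mu\le1/2$, $\ell\ge1$ and $k=\min\{\ell,\lfloor\mu^{-2}\rfloor-3\}$. Then $k\ge1$, $\mu^2(k+2)<1$, and*
$$\frac1{g_k(\mu)}\ge\frac{\Psi_\ell(\mu^{-2})}{150\,\ell^{3/2}}. \tag{C.1}$$

*Proof.* Put $\xi=\mu^{-2}\ge4$. The first two claims are immediate. Using $k+1\le2k$, $k!\le e\sqrt k\,(k/e)^k$ and $k\le\xi$, we get
$$\frac1{g_k(\mu)}=\frac{2\xi^k}{(k+1)!}\ge\frac{\Psi_k(\xi)}{e\,k^{3/2}}.$$
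If $k=\ell$, this proves (C.1). Otherwise $\xi<k+4$, so $\Psi_\ell(\xi)\le e^\xi\le e^4e^k\le e^4\Psi_k(\xi)$. The claim follows because $e^5<150$. ∎

Take $k$ from Lemma C.1 with $\ell=n-1$, and take $\nu=\mu$ in (5). For $0<\eta<1$, let
$$H_\eta=\mathrm{diag}(M,\underbrace{\eta,\dots,\eta}_{k-1},a_k,1,\dots,1),\qquad B_\eta=\eta\begin{bmatrix}I_p\\0\end{bmatrix}.$$
Consider the two systems $(A_\theta,B_\eta,H_\eta)$ with $\theta\in\{0,2\epsilon\}$. Each $A_\theta$ is a nilpotent weighted shift with weights below one, and $a_k<1$. Hence Assumption 1 holds. Since $\mu^2+\theta^2\le1/2\le M^2$, Lemma 2 gives Assumption 2.

Under the system with $\theta=0$,
$$x_{t,1}=\sum_{j=1}^ka_1\cdots a_{j-1}\;e_j'(H_\eta w_{t-j}+B_\eta u_{t-j}),$$
where terms with a negative time index are omitted. The noise term with $j=k$ has variance $g_k(\mu)$. Every other noise term has $L^2$ norm at most $\eta$. By admissibility, every input term has $L^2$ norm at most $\eta\sqrt M$. Minkowski's inequality and Lemma 1 with $h=M$ show that (2) requires
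$$N\Big(\sqrt{g_k(\mu)}+k\eta(1+\sqrt M)\Big)^2\ge\frac{M^2}{2\epsilon^2}\log\frac1{4\delta}.$$
This holds for every $\eta\in(0,1)$. Letting $\eta\to0$ and applying (C.1) proves (4). ∎

## Appendix D: Proof of Theorem 2

We first bound the least squares error in terms of the Gramian. The argument is standard [1, 2, 5]. We include it to make the dependence on all parameters explicit. When $p=0$, the input components below are omitted.

**Lemma D.1.** *Let Assumption 1 hold, let $K\ge1$, and suppose that*
$$\lambda=\tfrac1n\min\{1,\ \sigma_{\min}(\Gamma_K(A,[H\ \ B]))\}>0.$$
*Put $b=3n(3MN)^{2n+2}/\delta$ and $D=\log(b/\lambda)$. If $N\ge CKnD$, then with probability at least $1-\delta$,*
$$\|A-\hat A_N\|^2\le C\,\frac{\|H\|^2Kn^2D}{\lambda N}.$$

*Proof.* Let $z_t=[x_t'\ \ u_t']'$, which has dimension at most $2n$, and let $V=\sum_{t<N}z_tz_t'$. Note that $D\ge\log(3n/\delta)\ge1$.

**Part A: upper bound on $V$.** For $t<N$, Lemma A.1 gives
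$$\mathbb E\|z_t\|^2\le1+(n+1)M^2N(3MN)^{2n}.$$
Hence $\mathbb E\operatorname{tr}V\le n(3MN)^{2n+2}$. By Markov's inequality, $\|V\|\le b$ with probability at least $1-\delta/3$.

**Part B: lower bound on $V$.** Let $J=\lfloor N/(K+1)\rfloor\ge N/(4K)$ and $t_j=j(K+1)-1$. Condition on all $u_i,w_i$ with $i\le t_{j-1}$. Then $z_{t_j}$ is Gaussian with covariance
$$\mathrm{diag}\big(\Gamma_K(A,[H\ \ B/\sqrt p]),\ I_p/p\big)\succeq\lambda I.$$
A scalar Gaussian $X$ with any mean and variance at least $\lambda$ satisfies $\mathbb E e^{-3X^2/(2\lambda)}\le1/2$. Fix a unit vector $v$ and apply this successively to $v'z_{t_J},\dots,v'z_{t_1}$. Markov's inequality gives
$$\mathbb P(v'Vv\le\lambda J/6)\le e^{J/4}2^{-J}\le e^{-J/3}.$$

Take a net of the unit sphere of radius $\lambda/(24b)$ with at most $(72b/\lambda)^{2n}\le e^{CnD}$ points. By the condition on $N$, with probability at least $1-\delta/3$ we have $v'Vv>\lambda J/6$ at every point of the net. When $\|V\|\le b$, moving a unit vector to its nearest net point changes $v'Vv$ by at most $\lambda/12$. On both events, therefore,
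$$V\succeq\lambda_0I,\qquad\lambda_0=\lambda J/12.$$

**Part C: the error.** Let $s_i=\sum_{t<N}z_tw_{t,i}$ for each of the $r\le n$ noise coordinates. Apply Proposition A.2 to each $s_i$ with failure probability $\delta/(3n)$. On the intersection with the previous events,
$$s_i'V^{-1}s_i\le2s_i'(V+\lambda_0I)^{-1}s_i\le4n\log(1+12b/\lambda)+4\log(3n/\delta)\le CnD.$$
The error of (7) is $H\big(\sum_tw_tz_t'\big)V^{-1}$. Its squared norm is at most
$$\|H\|^2\lambda_0^{-1}\sum_is_i'V^{-1}s_i\le C\|H\|^2Kn^2D/(\lambda N).\qquad∎$$

To prove the theorem, let $G=[H\ \ B]$ and $K=\lceil C_0n^2\Lambda\rceil$. We have $\sigma_1(G)\ge\|H\|$, and $\sigma_1(G)>0$ by controllability. Hence $\|H\|(1+M/\sigma_1(G))\le2M$, and Theorem 3 with $m=1$ yields
$$\|H\|^2/\lambda\le1024\,n^3M^2\,\Psi_{n-1}(\mu^{-2}). \tag{D.1}$$
Theorem 3 with $m=0$, together with (A.3), gives $\log(1/\lambda)\le Cn\Lambda$. Thus
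$$D\le Cn\big(\log N+\Lambda+\log(1/\delta)\big).$$

Set $Y=Cn^8\Lambda M^2\Psi_{n-1}(\mu^{-2})/\epsilon^2$, with $C$ large enough. If
$$N\ge Y\big(\log N+\Lambda+\log(1/\delta)\big), \tag{D.2}$$
then Lemma D.1 applies and gives an error smaller than $\epsilon$. The inequality $N\ge2Y\log N$ holds whenever $N\ge4Y\log(4Y)$. Also, $\log(4Y)\le C(n\Lambda+\log(1/\epsilon))$ by (A.3). Therefore (8) implies (D.2). ∎

## Appendix E: Proof of Theorem 3

Write $\partial=\partial/\partial s$ and $\bar\partial=\partial/\partial\bar s$, so that $\Delta=4\bar\partial\partial$. Let $\mathbb D_R=\{|s|<R\}$. Integrals over planar regions are taken with respect to area. For smooth $\varphi$, Stokes' formula reads
$$\frac1{2\pi i}\oint_{|s|=R}\varphi\,ds=\frac1\pi\int_{\mathbb D_R}\bar\partial\varphi. \tag{E.1}$$

The main step concerns an overdetermined equation $L(s)\varphi=y$. If the equation can be solved approximately on a circle, then the contour integral of the approximate solution must be small.

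**Lemma E.1** (Pencil estimate). *Let $L(s)=sE-F$ be a matrix pencil with $\ell\ge2$ columns and $E^*E=I$. Suppose that $L(s)^*L(s)\succeq\mu^2I$ for all $s\in\mathbb C$. Let $y$ be a fixed vector. Let $\varphi_0$ be continuous on $|s|=R$ and satisfy $\|y-L(s)\varphi_0(s)\|\le\beta$ there. Then*
$$\Big\|\frac1{2\pi i}\oint_{|s|=R}\varphi_0\,ds\Big\|\le2\beta\sqrt{\ell\,\Psi_\ell(R^2/\mu^2)}.$$

*Proof.* Define the following smooth functions of $s$:
$$Q=L^*L,\qquad P=I-LQ^{-1}L^*,\qquad\varphi=Q^{-1}L^*y,\qquad\zeta=y-L\varphi=Py.$$
Here $P$ is the orthogonal projection onto the complement of the range of $L$. The vector $\varphi$ is the least squares solution, and $\zeta$ is its residual. Since $\bar\partial L=0$ and $\bar\partial L^*=E^*$,
$$\bar\partial(Q^{-1}L^*)=-Q^{-1}E^*LQ^{-1}L^*+Q^{-1}E^*=Q^{-1}E^*P. \tag{E.2}$$
In particular, $\bar\partial\varphi=Q^{-1}E^*\zeta$. Put
$$q(s)=\|Q^{-1/2}E^*P\|^2,\qquad\xi=R^2/\mu^2.$$

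**Part A: height and mass of $q$.** We claim that
$$0\le q\le\mu^{-2},\qquad\int_{\mathbb C}q\le\pi\ell. \tag{E.3}$$
The first bound follows from $Q\succeq\mu^2I$. For the second, bound the spectral norm by the Frobenius norm and use (E.2):
$$q\le\operatorname{tr}(Q^{-1}E^*PE)=\bar\partial\operatorname{tr}(Q^{-1}L^*E).$$
As $|s|\to\infty$, we have $\operatorname{tr}(Q^{-1}L^*E)=\ell/s+O(|s|^{-2})$. Applying (E.1) on discs of radius tending to infinity proves (E.3).

**Part B: the residual inside the disc.** We have $L^*\zeta=0$ and $\partial L^*=0$, so $L^*\partial\zeta=0$. Also $\partial\zeta=-E\varphi-L\partial\varphi$. It follows that
$$\partial\zeta=P\partial\zeta=-PE\varphi,\qquad\bar\partial\zeta=-L\bar\partial\varphi.$$
Let $f=\|\zeta\|^2$. Then
$$\partial f=(\bar\partial\zeta)^*\zeta+\zeta^*\partial\zeta=-\zeta^*E\varphi,$$
$$\bar\partial\partial f=-(\partial\zeta)^*E\varphi-\zeta^*E\,\bar\partial\varphi=\|PE\varphi\|^2-\|Q^{-1/2}E^*\zeta\|^2.$$
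Because $\zeta=P\zeta$, these identities imply
$$|\partial f|^2\le f\,\|PE\varphi\|^2,\qquad\bar\partial\partial f\ge\|PE\varphi\|^2-qf.$$
For every $\eta>0$, therefore,
$$\bar\partial\partial\log(f+\eta)=\frac{\bar\partial\partial f}{f+\eta}-\frac{|\partial f|^2}{(f+\eta)^2}\ge-q. \tag{E.4}$$

The function $q$ is the largest eigenvalue of a smooth Hermitian matrix function, so it is Lipschitz on the closed disc. Let $U$ be the classical solution of $-\Delta U=4q$ in $\mathbb D_R$ with zero boundary values. By (E.4), the function $\log(f+\eta)-U$ is subharmonic. On the boundary we have $f\le\beta^2$, since $\varphi$ minimizes the residual. Applying the maximum principle and letting $\eta\to0$ gives
$$f\le\beta^2e^U\qquad\text{in }\mathbb D_R. \tag{E.5}$$

**Part C: rearrangement.** By (E.3), $\int_0^b(4q)^\#\le4\min\{b/\mu^2,\pi\ell\}$. Apply Proposition A.1 and substitute $b=\pi\mu^2c$. For $0<t<\xi$, this gives
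$$U^\#(\pi\mu^2t)\le\int_t^\xi\frac{\min\{c,\ell\}}{c}\,dc=\log\frac{\Psi_\ell(\xi)}{\Psi_\ell(t)},$$
where the equality is (A.2). The functions $U$ and $U^\#$ are equimeasurable. Hence (E.5) and (A.4) yield
$$\frac1\pi\int_{\mathbb D_R}f\le\beta^2\mu^2\,\Psi_\ell(\xi)\int_0^\xi\frac{dt}{\Psi_\ell(t)}\le2\beta^2\mu^2\,\Psi_\ell(\xi). \tag{E.6}$$

**Part D: the contour integral.** From $\bar\partial\varphi=Q^{-1}E^*P\zeta$ we get $\|\bar\partial\varphi\|\le\mu^{-1}\sqrt{qf}$. By (E.1), the Cauchy–Schwarz inequality, (E.3) and (E.6),
$$\Big\|\frac1{2\pi i}\oint\varphi\,ds\Big\|\le\frac1\mu\Big(\frac1\pi\int_{\mathbb D_R}q\Big)^{1/2}\Big(\frac1\pi\int_{\mathbb D_R}f\Big)^{1/2}\le\beta\sqrt{2\ell\,\Psi_\ell(\xi)}.$$
On the circle, $\varphi-\varphi_0=Q^{-1}L^*(y-L\varphi_0)$ has norm at most $\beta/\mu$. Replacing $\varphi$ by $\varphi_0$ therefore changes the normalized integral by at most
$$R\beta/\mu=\beta\sqrt\xi\le\beta\sqrt{\Psi_\ell(\xi)/e},$$
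where we used (A.3). Finally, $\sqrt{2\ell}+e^{-1/2}\le2\sqrt\ell$ for $\ell\ge2$. ∎

We now apply the lemma to the Hautus pencil, restricted to the complement of the $m$ most strongly excited directions. Put
$$\ell=n-m,\qquad\sigma=\sigma_m(G),\qquad\Psi=\Psi_\ell(\mu^{-2}),\qquad R^2=1+1/n.$$
Let $\Pi$ be the orthogonal projection onto the span of $m$ leading left singular vectors of $G$, with $\Pi=0$ if $m=0$. Choose $Z\in\mathbb R^{n\times\ell}$ with $Z'Z=I$ and $ZZ'=I-\Pi$. By the singular value decomposition, every $z\in\mathbb C^n$ satisfies
$$\|\Pi z\|\le\|G'z\|/\sigma,\qquad\|G'(I-\Pi)z\|\le\|G'z\|. \tag{E.7}$$
By (A.1), the pencil
$$L(s)=\begin{bmatrix}(sI-A')Z\\G'Z\end{bmatrix}$$
satisfies the hypotheses of Lemma E.1.

The Gramian increases with its horizon, so we may take $K=\lceil C_0n^2\Lambda\rceil$. Fix a unit vector $v\in\mathbb R^n$ and put $\gamma=(v'\Gamma_Kv)^{1/2}$. On $|s|=R$, define
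$$z(s)=\sum_{j=0}^{K-1}s^{-j-1}(A')^jv,\qquad\varphi_0(s)=Z'z(s),\qquad y=\begin{bmatrix}v\\0\end{bmatrix}.$$
Then $\frac1{2\pi i}\oint\varphi_0\,ds=Z'v$. The Cauchy–Schwarz inequality gives
$$\|G'z(s)\|\le\gamma/\sqrt{R^2-1}=\sqrt n\,\gamma.$$
Since $(sI-A')z=v-s^{-K}(A')^Kv$, we have
$$y-L\varphi_0=\begin{bmatrix}s^{-K}(A')^Kv+(sI-A')\Pi z\\-G'(I-\Pi)z\end{bmatrix}.$$
By (E.7), the norm of this vector is at most
$$\beta=R^{-K}\|A^K\|+\Big(1+\frac{R+M}\sigma\Big)\sqrt n\,\gamma.$$
Moreover, $\Psi_\ell(R^2/\mu^2)\le R^{2\ell}\Psi\le e\Psi$ by (A.3). Lemma E.1, (E.7) and $\|G'v\|\le\gamma$ now give
$$1\le\|Z'v\|+\|\Pi v\|\le2\beta\sqrt{en\Psi}+\gamma/\sigma. \tag{E.8}$$

It remains to control the truncation term in $\beta$. We have $\log R\ge1/(3n)$ and $\Psi\le e\mu^{-2n}$. By Lemma A.1,
$$\log\Big(4\sqrt{en\Psi}\,R^{-K}\|A^K\|\Big)\le Cn\Lambda+n\log K-\frac K{3n}.$$
Here $\Lambda\ge1$, $\log K\le\log(2C_0)+3\Lambda$ and $K/(3n)\ge C_0n\Lambda/3$. The right side is thus negative for a sufficiently large universal $C_0$. The truncation term then contributes at most $1/2$ to (E.8). Using $R+M\le2.23M$, $n\ge2$ and $\Psi\ge1$, we obtain
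$$\frac12\le2\sqrt e\,n\sqrt\Psi\Big(1+\frac{R+M}\sigma\Big)\gamma+\frac\gamma\sigma\le8n\sqrt\Psi\Big(1+\frac M\sigma\Big)\gamma.$$
Since $v$ was an arbitrary unit vector, this proves (9). ∎

## Appendix F: Proof of Theorem 4

**Part (a).** Every matrix $H_\eta$ in Appendix C is invertible. All systems used in that proof therefore have controllability index one.

**Part (b), upper bound.** Here $\|H\|=\sigma_m(H)=1$. Theorem 3 with this $m$ gives (D.1) with $\Psi_{n-m}$ in place of $\Psi_{n-1}$. The rest of Appendix D is unchanged.

**Part (b), lower bound.** Take $k$ from Lemma C.1 with $\ell=n-m$. Choose $\nu>\mu$ with $\nu^2(k+2)<1$. Let $A_\theta$, for $\theta\in\{0,2\epsilon\}$, be the chain (5) with parameter $\nu$ and length $k+1\le n-1$. Set
$$H=[e_0\ \ e_{k+1}\ \cdots\ e_{n-1}].$$
This matrix has $r=n-k\ge m$ orthonormal columns. We have $a_{k+1}<1$ and $\nu^2+\theta^2<1/3+1/4<1$. Lemma 2 therefore gives $d(A_\theta,H)\ge\nu>\mu$. Also $\|A_\theta\|<1$. The distance from uncontrollability is 1-Lipschitz in $A$. Hence both pairs $(A_\theta+X,H)$ satisfy Assumptions 1 and 2 for all sufficiently small real matrices $X$.

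Let $\kappa=\lceil n/r\rceil\le\lceil n/m\rceil$. The polynomial $A\mapsto\det\Gamma_\kappa(A,H)$ is not identically zero. Indeed, order the canonical vectors with the columns of $H$ first, and let $A$ shift this ordering by $r$ places. Then $[H\ \ AH\ \cdots\ A^{\kappa-1}H]$ has rank $n$. It follows that there are arbitrarily small $X$ for which both pairs $(A_\theta+X,H)$ have index at most $\kappa$.

For such $X$, Lemma 1 with $h=1$ shows that (2) requires
$$N\,e_1'\Gamma_\infty(A_0+X,H)\,e_1\ge\frac1{2\epsilon^2}\log\frac1{4\delta}.$$
The infinite-horizon Gramian $\Gamma_\infty(A,H)$ is continuous on $\{\|A\|<1\}$, and $e_1'\Gamma_\infty(A_0,H)e_1=g_k(\nu)$. Let $X\to0$ and then $\nu\downarrow\mu$. Inequality (C.1) gives the stated bound. ∎
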